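# Monotone Streaming Rounding without the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarychev, Manoj, and Ovsiankin showed that monotone streaming algorithms for ellipsoidal rounding must lose a factor that grows with the aspect ratio of the input. We ask which shapes avoid this loss, and we give a complete answer. Inner and outer bodies from two closed, affine-invariant families can be maintained monotonically with a bounded approximation factor if and only if the first family contains a *tapered* body and the second contains a *creased* body. In particular, outer polytopes in $\mathbb R^d$ work exactly when they are allowed $2d$ vertices, or alternatively $2^d$ facets. Zonotopes never work for $d\ge3$.

With $2d$ vertices, we achieve the factor $2^{O(d)}$ using $O(d^2)$ memory and $O(d^2)$ time per point. This is optimal up to the constant in the exponent. Moreover, every fixed shape, and every family of polytopes with polynomially many vertices, loses $2^{\Omega(d/\log d)}$, even with unlimited memory.

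## 1 Introduction

Let $d\ge2$. Points $z_1,z_2,\ldots\in\mathbb R^d$ arrive in a stream, and we want to sandwich $Z_t=\operatorname{conv}\{z_1,\dots,z_t\}$ between simple convex bodies $I_t\subseteq Z_t\subseteq O_t$. An algorithm that remembers only these two bodies can certify its next answer only through the invariants

$$O_t\supseteq O_{t-1}\cup\{z_t\},\tag{O}$$

$$I_t\subseteq\operatorname{conv}(I_{t-1}\cup\{z_t\}).\tag{I}$$

Makarychev, Manoj, and Ovsiankin [MMO23] call such algorithms *monotone*. Their bodies are concentric homothetic ellipsoids. Given a suitable initial ball, they obtain the approximation factor $O(d\log\kappa)$, where $\kappa$ is the ratio of the circumradius to the inradius of the hull. They also prove a lower bound of $\Omega(d\log\kappa/\log d)$. Offline, John's theorem [Joh48] gives the factor $d$ whatever $\kappa$ is.

Neither invariant mentions ellipsoids. So is the dependence on $\kappa$ the price of monotonicity, or the price of the shape?

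By a *family* we mean a set of convex bodies in $\mathbb R^d$ that is invariant under invertible affine maps and contains every convex body that is a Hausdorff limit of its members. Examples are the affine images of one body, the polytopes with at most $N$ vertices, and the zonoids.

**Problem 1 (Monotone rounding).** Fix families $\mathcal I$ and $\mathcal O$. A deterministic algorithm receives a stream whose first $d+1$ points are affinely independent. At each time $t\ge d+1$, it outputs $I_t\in\mathcal I$ and $O_t\in\mathcal O$. These must satisfy $I_{d+1}\subseteq Z_{d+1}\subseteq O_{d+1}$, and (O) and (I) afterwards. The algorithm has *factor* $\rho$ if, for every stream and every $t$, there is a point $c_t\in I_t$ with

$$O_t-c_t\subseteq\rho\,(I_t-c_t).$$

Thus a finite factor depends on neither the aspect ratio nor the length of the stream.

An *outer algorithm* for $\mathcal O$ solves the easier problem in which $I_t=Z_t$ is allowed. An *inner algorithm* for $\mathcal I$ solves the one in which $O_t=Z_t$ is allowed. An algorithm for Problem 1 gives one of each, with the same factor. None of our lower bounds restricts time or memory.

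### 1.1 Our contributions

#### 1.1.1 The characterization

The answer involves two classes of bodies, both defined by induction on the dimension. Segments belong to both.

**Definition 1 (Creased body).** A convex body $L$ of dimension $k\ge2$ is *creased* if some hyperplane $H$ through its interior has the following properties. The section $L\cap H$ is creased, and for all vectors $u$ in some nonempty open set, the projection onto $H$ along $u$ maps $L$ into $L$.

**Definition 2 (Tapered body).** A convex body $L$ of dimension $k\ge2$ is *tapered* if $F\subseteq L\subseteq\operatorname{conv}(F\cup\{a\})$ for some tapered body $F$ of dimension $k-1$ and some point $a$.

Cross-polytopes are creased, and simplices are tapered. Neither class consists only of polytopes. In the plane, a lens bounded by two minor circular arcs is creased, and half of it, cut along the common chord, is tapered.

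**Theorem 1.** *Problem 1 has an algorithm with finite factor if and only if $\mathcal I$ contains a tapered body and $\mathcal O$ contains a creased body. In that case, storing $O(d^2)$ real numbers suffices. The condition on $\mathcal I$ is already necessary for an inner algorithm with finite factor, and the condition on $\mathcal O$ for an outer algorithm.*

**Corollary 2.** *A finite factor is attainable exactly as shown below, where $N\ge d+1$.*

| Family | As inner bodies | As outer bodies |
|---|---|---|
| Affine images of one smooth body, such as ellipsoids | no | no |
| Simplices | yes | no |
| Cross-polytopes | no | yes |
| Zonoids or any subfamily, for $d\ge3$ | no | no |
| Polytopes with at most $N$ vertices | yes | iff $N\ge2d$ |
| Polytopes with at most $N$ facets | yes | iff $N\ge2^d$ |

We prove Theorem 1 in Sections 4.1 and 5, and Corollary 2 in Section 7.

#### 1.1.2 Algorithmic result

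For a simplex inside and a cross-polytope outside, the algorithm behind Theorem 1 has factor $2^{O(d^2)}$, and its simplex is spanned by $d+1$ input points. A finer update gives a singly exponential factor.

**Theorem 3.** *There is a monotone algorithm with factor at most $d\cdot54^d$ whose outer body is a cross-polytope and whose inner body has at most $2d$ vertices. It stores $O(d^2)$ real numbers and uses $O(nd^2)$ arithmetic operations on $n$ points.*

We prove Theorem 3 in Section 4.2.

#### 1.1.3 Approximability lower bounds

No choice of shape does much better.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every outer algorithm for $\mathcal O$ with factor $\rho$.*

1. *If $\mathcal O$ consists of the polytopes with at most $N$ vertices, where $N\ge2d$, then $\rho\ge\frac14\,2^{cd/\log(N/d)}$.*
2. *If $\mathcal O$ consists of the $d$-dimensional affine images of one convex body $L\subset\mathbb R^D$, where $D\ge d$, then $\rho\ge\frac14\,2^{cd/\log D}$.*

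Hence the optimal factor is $2^{\Theta(d)}$ whenever $2d\le N=O(d)$. With $D=\operatorname{poly}(d)$, the second part covers, for instance, convex hulls of polynomially many ellipsoids.

Unlike [MMO23], Problem 1 does not require the two bodies to be homothetic. By Corollary 2, this freedom does not give ellipsoids a finite factor. For polytopes it is essential.

**Theorem 5.** *Let $d\ge3$, and let $N$ be arbitrary. No monotone algorithm with finite factor keeps $O_t$ a polytope with at most $N$ vertices and $I_t$ a translate of a positive multiple of $O_t$.*

We prove Theorems 4 and 5 in Section 6.

### 1.2 Related work and open questions

**Streaming ellipsoidal roundings.** Mukhopadhyay, Sarker, and Switzer [MSS10] showed that greedy updates of an enclosing ellipsoid have an unbounded approximation factor. For symmetric inputs, [MMO22] obtained the factor $O(\sqrt{d\log\kappa})$. The closest work to ours is [MMO23], from which we take the invariants. Its lower bound uses both invariants, homothety, and the symmetry of ellipsoids. Theorem 1 shows that either invariant alone makes the factor of ellipsoids unbounded, although it gives no rate of growth.

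**Streaming convex hull approximations.** Woodruff and Yasuda [WY22] and [MMO23] construct coresets with polynomial dependence on $d$. Their bounds also depend on a condition number or on the bit length of the input. The $\varepsilon$-kernels of [AHV04] can be maintained without such a dependence [Cha06, Zar11], using space exponential in $d$. These algorithms do not maintain nested outer bodies of a prescribed shape.

**Sources of techniques.** Exchanging one vector of a basis is the basic step for barycentric spanners [AK08]. Controlling accumulated error by a geometric series is the idea of Chan's doubling technique [Cha06]. The packing argument for Theorem 4(2) is a simple instance of the counting method for Banach–Mazur distances, which goes back to Gluskin [Glu81].

**Open questions.** The factor of the best single outer shape lies between $2^{\Omega(d/\log d)}$ and $2^{O(d)}$, and we do not close this gap. We also do not know whether Theorem 4(1) is tight for $N\gg d$, or whether the inner body in Theorem 3 can be a simplex.

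## 2 Summary of Techniques

### 2.1 Algorithms (Theorems 1 and 3)

We keep a basis ordered by age, and we inflate older vectors more when forming the outer body. A new point triggers a *pivot* at some position $k$. The vectors before position $k$ stay fixed, vector $k$ is dropped, the later vectors move forward, and the new point goes last.

Moving forward increases a vector's inflation. This creates the room needed to cover the dropped vector. The fixed vectors get no extra room, and a crease is what makes this harmless. The inflation depends only on the position, so losses do not accumulate.

A plain pivot needs a gap of $2^{\Theta(d)}$ between consecutive inflations in our analysis. For Theorem 3, we also shear the vectors that move, after which a constant gap suffices.

### 2.2 Lower bounds (Theorems 1, 4, and 5)

Suppose the adversary stretches the hull enormously along a subspace. After we renormalize, the old outer body has essentially been projected along that subspace, and the new outer body must contain this projection.

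We consider all limits of normalized outputs and take one whose sections along a flag are lexicographically largest. No projection can enlarge these sections, so the body is invariant under every projection available to the adversary. This forces creases. A minimization argument for inner bodies forces tapering.

For Theorem 4, we split the coordinates into blocks. Invariance transfers the distortion of one block to *every* direction of the preceding block. If a block cannot be approximated within a factor of two, the distortion doubles there.

## 3 Preliminaries

### 3.1 Notation

A convex body is a compact convex set with nonempty interior. Let $U_k=\operatorname{span}(e_1,\dots,e_k)$, let $P_k$ be the coordinate projection onto $U_k$, and let $E_k=\{e_{k+1},\dots,e_d\}$. We write $B_1^d=\operatorname{conv}\{\pm e_j\}$ and $\Delta=\operatorname{conv}\{0,e_1,\dots,e_d\}$.

If $0\in\operatorname{int}B$, then $\|x\|_B=\min\{\lambda\ge0:x\in\lambda B\}$ is its gauge, which need not be symmetric. For an invertible matrix $V$, we write $\|x\|_V=\|V^{-1}x\|_1$.

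### 3.2 Geometry

We use Blaschke's selection theorem: a uniformly bounded sequence of nonempty compact convex sets has a Hausdorff-convergent subsequence. Volume is continuous under this convergence [Sch14].

**Claim 3.1.** *Every creased body has an affine image $B$ with $0\in\operatorname{int}B$ such that, for some $\delta\in(0,1]$, all $x$, and all $0\le k\le d$,*

$$\|P_kx\|_B+\delta\|x-P_kx\|_1\le\|x\|_B\le\|x\|_1.\tag{3.1}$$

*Proof.* Definition 1 gives affine subspaces $H_1\subset\dots\subset H_d=\mathbb R^d$, all meeting the interior of the body. Put the origin at an interior point on $H_1$. Let $e_1$ span $H_1$, and choose $e_{k+1}$ from the open set of directions for $H_k\subset H_{k+1}$. Shorten these vectors until every $\pm e_j$ lies in the body, and call the body $B$ in these coordinates. The right inequality follows.

For small $\delta$, the directions $e_{k+1}\pm\delta w$ are admissible whenever $w\in U_k$ and $\|w\|_B=1$. Write $x\in U_{k+1}$ as $\|P_kx\|_B\,w+\lambda e_{k+1}$ with such a $w$. Projection along one of the two directions sends $x$ to $(\|P_kx\|_B+\delta|\lambda|)w$. It does not increase the gauge, so $\|P_kx\|_B+\delta|\lambda|\le\|x\|_B$. Iterating gives the left inequality. ∎

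**Claim 3.2.** *Every tapered body has an affine image $A\ni0$ such that, for all $0\le k\le d$,*

$$\dim(A\cap U_k)=k,\qquad A\subseteq\operatorname{conv}((A\cap U_k)\cup E_k).\tag{3.2}$$

*Proof.* Definition 2 gives bodies $F_1\subset\dots\subset F_d$ and apexes $a_2,\dots,a_d$. Since $F_1$ and the apexes affinely span $\mathbb R^d$, we can map $F_1$ to $[0,e_1]$ and each $a_j$ to $e_j$. ∎

**Claim 3.3.** *Let $J$ be a convex body in $U_k$, where $1\le k<d$, and let $I\subseteq\operatorname{conv}(J\cup E_k)$ be compact and convex. Let $P$ be a linear projection onto $U_k$ that sends all of $E_k$ to a point $p\in\operatorname{relint}J$. Then $PI\subseteq J$ and $P(I\setminus U_k)\subseteq\operatorname{relint}J$. If $PI=J$, then $J\subseteq I$.*

*Proof.* A point of $I$ has the form $(1-\lambda)u+\lambda e$ with $u\in J$ and $e\in\operatorname{conv}E_k$. Its image $(1-\lambda)u+\lambda p$ lies in $J$, and in $\operatorname{relint}J$ if $\lambda>0$. If $PI=J$, each extreme point of $J$ therefore has a preimage with $\lambda=0$, and so belongs to $I$. ∎

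## 4 Monotone Streaming Rounding

Translate the stream so that $z_1=0$. Both algorithms maintain a basis $V=(v_1,\dots,v_d)$. For a new point $z=\sum_ja_jv_j$, put $s_j=\sum_{i\le j}|a_i|$ and $s_0=0$. If $s_d\le1$, then $z$ will already lie in the outer body, and we change nothing.

Otherwise, for a parameter $b>1$, the *$b$-pivot* is the largest $k$ with $s_k>b\,s_{k-1}$. It exists because the first index with $a_k\ne0$ qualifies. The definition gives

$$s_{k-1}\le\frac{|a_k|}{b-1},\qquad s_j\le b\,s_{j-1}\ \ (j>k),\qquad 1<s_d\le\frac{b^d|a_k|}{b-1}.\tag{4.1}$$

Primes denote quantities after the update.

### 4.1 General algorithm (sufficiency in Theorem 1)

Take $A\in\mathcal I$ as in Claim 3.2 and $B\in\mathcal O$ as in Claim 3.1. Choose points $f_j\in A\cap(U_j\setminus U_{j-1})$. Let $\Gamma\ge1$ bound the $\ell_1$ norm of the coordinates of every $e_j$ in the basis $f_1,\dots,f_d$. Set $b=1+2/\delta$ and $q=2\Gamma b^d$.

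**Algorithm 4.1.** Store an invertible matrix $G=(g_1,\dots,g_d)$, initially $(z_2,\dots,z_{d+1})$. It determines

$$y_j=Gf_j,\qquad v_j=q^{d+1-j}y_j,\qquad I=GA,\qquad O=VB.$$

On a point $z$ with $s_d>1$, find the $b$-pivot $k$ and set

$$G'=(g_1,\dots,g_{k-1},\,y_{k+1},\dots,y_d,\,z).$$

The vectors $g_1,\dots,g_{k-1}$ and $v_1,\dots,v_{k-1}$ have the same span, and $a_k\ne0$. Hence $G'$ is invertible. Also, $g_j$ is a combination of $y_1,\dots,y_j$ whose coefficients have total absolute value at most $\Gamma$. So in every state,

$$\|g_j\|_V\le\Gamma q^{j-d-1}\le1.\tag{4.2}$$

Together with $A\subseteq\Delta$ and $B_1^d\subseteq B$, this shows that the initial bodies sandwich $Z_{d+1}$.

**Claim 4.1.** *Algorithm 4.1 is monotone.*

*Proof.* The maps $G$ and $G'$ agree on $U_{k-1}$, and each $y_j$ lies in $I$. By (3.2),

$$I'\subseteq\operatorname{conv}\big(G(A\cap U_{k-1})\cup\{y_{k+1},\dots,y_d,z\}\big)\subseteq\operatorname{conv}(I\cup\{z\}).$$

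For the outer invariant, apply (4.2) to the new state. Since $z=g'_d$, we get $\|z\|_{V'}\le\Gamma/q$, so $z\in O'$. For $j>k$, we have $v_j=q^{d+1-j}g'_{j-1}$, so $\|v_j\|_{V'}\le\Gamma/q\le\delta$. For $j<k$, we have $v'_j=v_j$. Solving $z=\sum_j a_jv_j$ for $v_k$ and using (4.1) gives

$$\|v_k\|_{V'}\le\frac{s_{k-1}+(\Gamma/q)(1+s_d)}{|a_k|}\le\frac\delta2+\frac{\Gamma b^d\delta}{q}=\delta.$$

Therefore, for $x\in B$, both sides of (3.1) yield

$$\|V'^{-1}Vx\|_B\le\|P_{k-1}x\|_B+\delta\|x-P_{k-1}x\|_1\le1.$$

This says that $O\subseteq O'$. ∎

The matrix $G^{-1}V$ never changes. Hence $(I,O)$ is always a linear image of one fixed pair of convex bodies, and the factor is finite. This proves sufficiency in Theorem 1.

For $A=\Delta$ and $B=B_1^d$, take $f_j=e_j$ and $\delta=\Gamma=1$. Then all $g_j$ are input points, and the factor is $O(dq^d)=2^{O(d^2)}$.

### 4.2 A singly exponential factor (Proof of Theorem 3)

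Let $R_j=4\cdot3^d\cdot18^{d-j}$.

**Algorithm 4.2.** Store points $p_j^+,p_j^-$ for $1\le j\le d$, initially $p_j^+=z_{j+1}$ and $p_j^-=0$. They determine

$$v_j=R_j(p_j^+-p_j^-),\qquad I=\operatorname{conv}\{p_j^\pm\},\qquad O=\operatorname{conv}\{\pm v_j\}.$$

On a point $z$ with $s_d>1$, find the $3$-pivot $k$. Let $\sigma_j\in\{\pm1\}$ be the sign of $a_j$, with $\sigma_j=1$ if $a_j=0$.

1. Keep the pairs with index $j<k$.
2. For $j>k$, put $\gamma_j=(s_j+s_{j-1})/s_j^2$ and
$$(p_{j-1}^\pm)'=\frac{12}{R_{j-1}}\Big(R_jp_j^\pm+\gamma_j\sum_{i>j}|a_i|R_i\,p_i^{\pm\sigma_i\sigma_j}\Big).\tag{4.3}$$
3. Set $(p_d^+)'=z$ and $(p_d^-)'=0$.

Define $\tau_j=\sum_{i>j}a_iv_i$ and, for $j>k$, the sheared vectors $u_j=v_j+\sigma_j\gamma_j\tau_j$. Then

$$V'=(v_1,\dots,v_{k-1},\,12u_{k+1},\dots,12u_d,\,R_dz).$$

The $u_j$ form a basis of $\operatorname{span}(v_{k+1},\dots,v_d)$, so $V'$ is invertible. Let $\|\cdot\|_u$ be the $\ell_1$ norm in the basis $(u_j)$. Note that $\gamma_j\le2/s_j$.

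**Claim 4.2.** *We have $I'\subseteq\operatorname{conv}(I\cup\{z\})$.*

*Proof.* By (4.1), $|a_i|\le3^{i-j}s_j$ for $i>j>k$. The coefficients in (4.3) are nonnegative, and their sum is at most

$$\frac{12}{18}\Big(1+2\sum_{r\ge1}6^{-r}\Big)=\frac{14}{15}.$$

Since $p_d^-=0$ lies in $I$, so do all the points in (4.3). ∎

The next claim explains the choice of $\gamma_j$. The tail $\tau_j$ can be exponentially larger than $s_j$ in the old basis, but not in the sheared one.

**Claim 4.3.** *For $k\le j\le d$, we have $\|\tau_j\|_u\le3s_j$.*

*Proof.* We use downward induction, starting from $\tau_d=0$. For $j>k$, we have $|a_j|\gamma_j=1-(s_{j-1}/s_j)^2$. Hence

$$\tau_{j-1}=a_jv_j+\tau_j=a_ju_j+(s_{j-1}/s_j)^2\,\tau_j.$$

Since $3s_{j-1}/s_j\ge1$, it follows that

$$\|\tau_{j-1}\|_u\le|a_j|+\frac{3s_{j-1}^2}{s_j}\le\frac{3s_{j-1}}{s_j}\,(|a_j|+s_{j-1})=3s_{j-1}.\qquad∎$$

**Claim 4.4.** *We have $O\cup\{z\}\subseteq O'$.*

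*Proof.* The points $z,v_1,\dots,v_{k-1}$ clearly lie in $O'$. For $j>k$, Claim 4.3 gives $\|v_j\|_u\le1+3\gamma_js_j\le7$, so $\|v_j\|_{V'}\le7/12$.

It remains to cover $v_k$. We have $a_kv_k=z-\sum_{j<k}a_jv_j-\tau_k$. By (4.1), $|a_k|\ge2\cdot3^{-d}$, $s_{k-1}\le|a_k|/2$, and $s_k\le3|a_k|/2$. Thus

$$\|v_k\|_{V'}\le\frac1{R_d|a_k|}+\frac{s_{k-1}}{|a_k|}+\frac{3s_k}{12|a_k|}\le\frac18+\frac12+\frac38=1.\qquad∎$$

*Proof of Theorem 3.* Claims 4.2 and 4.4 give monotonicity.

**Approximation guarantee.** Let $c$ be the average of the $2d$ stored points. Each point $c\pm(p_j^+-p_j^-)/(2d)$ lies in $I$, so $O\subseteq2dR_1(I-c)$. Since $c\in O=-O$,

$$O-c\subseteq2O\subseteq4dR_1(I-c),\qquad\text{and}\qquad4dR_1\le d\cdot54^d.$$

**Memory and runtime.** Suffix sums evaluate (4.3) for all $j$ in $O(d^2)$ operations. We also store $V^{-1}$, which costs $O(d^3)$ to initialize and gives the coefficients $a_j$ in $O(d^2)$ operations.

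To update it, consider a vector $x=\sum_jx_jv_j$. Put $\phi_k=x_k/a_k$, and for $j>k$ put $\xi_j=x_j-a_j\phi_{j-1}$ and $\phi_j=\phi_{j-1}+\sigma_j\gamma_j\xi_j$. Comparing coefficients shows that

$$x=\sum_{j<k}(x_j-a_j\phi_k)v_j+\sum_{j>k}\xi_ju_j+\phi_kz.$$

This converts old coordinates to new ones in $O(d)$ operations. We apply it to each column of $V^{-1}$. ∎

## 5 Creases and Tapering Are Necessary (Proof of Theorem 1)

### 5.1 Outer bodies

**Claim 5.1.** *Suppose $\mathcal O$ has an outer algorithm with factor $\rho$. Let $K=-K$ be a $d$-dimensional polytope, and let $W_1\subset\dots\subset W_\ell$ be nonzero linear subspaces. Then there is $O\in\mathcal O$ with $K\subseteq O\subseteq2\rho K$ such that, for every linear projection $P$ onto one of the $W_j$,*

$$PK\subseteq K\quad\Longrightarrow\quad PO\subseteq O.$$

*Proof.* Whenever a stream has hull $Z_t=VK$ with $V$ invertible, call $V^{-1}O_t$ a *normalized output*. Every normalized output lies between $K$ and $(2\rho-1)K$. So the closure $\mathcal W$ of the set of normalized outputs is a nonempty compact subset of $\mathcal O$.

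We first show that, for $O\in\mathcal W$ and a projection $P$ with $PK\subseteq K$,

$$\text{some }O'\in\mathcal W\text{ contains }PO.\tag{5.1}$$

Take normalized outputs $O^{(n)}\to O$, arising from streams with hulls $V_nK$. The map $T_n=(1-\frac1n)P+\frac1n\mathrm{Id}$ is invertible, and $T_nK\subseteq K$. Hence $V_nT_n^{-1}K\supseteq V_nK$. Append the vertices of $V_nT_n^{-1}K$ to the $n$th stream. By (O), the new normalized output contains $T_nO^{(n)}$. A convergent subsequence gives (5.1).

Now choose $O\in\mathcal W$ to maximize

$$\big(\operatorname{vol}(O\cap W_1),\dots,\operatorname{vol}(O\cap W_\ell)\big)$$

lexicographically, with each volume taken in its own subspace. These volumes are continuous on $\mathcal W$, because all its members contain $K$. So the maximum is attained.

Let $P$ project onto $W_j$ with $PK\subseteq K$, and take $O'$ from (5.1). Then $O'\supseteq PO\supseteq O\cap W_j$, so $O'\cap W_i\supseteq O\cap W_i$ for all $i\le j$. By maximality, these inclusions are equalities, successively for $i=1,\dots,j$. Therefore $PO\subseteq O'\cap W_j\subseteq O$. ∎

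**Claim 5.2.** *If $\mathcal O$ has an outer algorithm with finite factor, then it contains a creased body.*

*Proof.* Apply Claim 5.1 with $K=B_1^d$ and $W_k=U_k$. Let $1\le k<d$ and $p\in K\cap U_k$. The projection $x\mapsto P_kx+x_{k+1}p$ maps $K$ into $K$, and hence $O$ into $O$. On $U_{k+1}$, it is the projection onto $U_k$ along $e_{k+1}-p$. As $p$ varies, these directions cover an open set. Since $0\in\operatorname{int}O$, induction on $k$ shows that every $O\cap U_k$ is creased. ∎

### 5.2 Inner bodies

**Claim 5.3.** *If $\mathcal I$ has an inner algorithm with finite factor $\rho$, then it contains a tapered body.*

*Proof.* Let $\mathcal W$ be the closure of the set of bodies $V^{-1}I_t$, over all streams with $Z_t=V\Delta$. These bodies lie in $\Delta$ and have volume at least $\rho^{-d}\operatorname{vol}\Delta$. So $\mathcal W$ is a nonempty compact subset of $\mathcal I$.

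Let $I\in\mathcal W$, and let $P$ be a linear projection onto $U_k$ with $P\Delta\subseteq\Delta$. We show that

$$\text{some }I'\in\mathcal W\text{ lies in }\operatorname{conv}(PI\cup E_k).\tag{5.2}$$

Take normalized outputs $I^{(n)}\to I$ with hulls $V_n\Delta$, and define $T_n$ as before. It fixes $U_k$ and maps $\Delta$ into itself. Appending just the points $V_nT_n^{-1}E_k$ therefore makes the hull equal to $V_nT_n^{-1}\Delta$. By (I), the new normalized output lies in $\operatorname{conv}(T_nI^{(n)}\cup E_k)$. A convergent subsequence gives (5.2).

Call a tuple $(J_1,\dots,J_d)$ of nonempty compact convex sets a *chain* if

$$J_k\subseteq\Delta\cap U_k,\qquad J_{k+1}\subseteq\operatorname{conv}(J_k\cup\{e_{k+1}\}),\qquad J_d\in\mathcal W.$$

Chains exist, since we may take $J_k=\Delta\cap U_k$ for $k<d$, and they form a compact set. In any chain, $J_d\subseteq\operatorname{conv}(J_k\cup E_k)$, which forces $\dim J_k=k$. Choose a chain that lexicographically minimizes $(\operatorname{vol}_1J_1,\dots,\operatorname{vol}_{d-1}J_{d-1})$, and put $I=J_d$.

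Fix $k<d$, and let $P$ project onto $U_k$ and send $E_k$ to a point of $\operatorname{relint}J_k$. Then $P\Delta\subseteq\Delta$, and $PI\subseteq J_k$ by Claim 3.3. Take $I'$ from (5.2). We get another chain by keeping $J_1,\dots,J_{k-1}$, replacing $J_i$ by $\operatorname{conv}(PI\cup\{e_{k+1},\dots,e_i\})$ for $k\le i<d$, and ending with $I'$.

Its $k$th member is $PI$, so minimality gives $PI=J_k$. By Claim 3.3, $J_k\subseteq I$. Consequently,

$$J_k\subseteq I\cap U_{k+1}\subseteq J_{k+1}\subseteq\operatorname{conv}(J_k\cup\{e_{k+1}\}).$$

This holds for every $k<d$, so $I$ is tapered. ∎

Claims 5.2 and 5.3 complete the proof of Theorem 1.

## 6 Lower Bounds

### 6.1 Losses in different blocks multiply

**Claim 6.1.** *Suppose $\mathcal O$ has an outer algorithm with factor $\rho$. Let $X=-X$ be a full-dimensional polytope in $\mathbb R^m$, where $m\le d$, and let $\ell=\lfloor d/m\rfloor$. There are a body $O\in\mathcal O$, linear images $Q_1,\dots,Q_\ell\subset\mathbb R^m$ of $O$, and numbers $2\rho\ge r_1\ge\dots\ge r_{\ell+1}=1$ such that*

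$$r_{j+1}X\subseteq\tfrac12(Q_j-Q_j),\qquad Q_j\subseteq r_jX.\tag{6.1}$$

*If $O$ is a polytope, then the $Q_j$ together have at most as many vertices as $O$.*

*Proof.* Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(\ell)}\in\mathbb R^m$ and a remainder $x^{\mathrm{rem}}$. Let $K$ be the unit ball of $\sum_j\|x^{(j)}\|_X+\|x^{\mathrm{rem}}\|_1$. Put $W_j=U_{jm}$ and $\Pi_j=P_{jm}$, and take $O$ from Claim 5.1. We show that

$$\Pi_jv+\|v-\Pi_jv\|_K\,(K\cap W_j)\subseteq O\qquad\text{for all }v\in O.\tag{6.2}$$

Choose a linear functional $y$ with $|y|\le1$ on $K$ and $y(v-\Pi_jv)=\|v-\Pi_jv\|_K$. For $p\in K\cap W_j$, the projection $x\mapsto\Pi_jx+y(x-\Pi_jx)\,p$ maps $K$ into itself. It therefore maps $v$ into $O$, which proves (6.2).

Let $Q_j=\{x^{(j)}:x\in O\}$ and $r_j=\max_{w\in Q_j}\|w\|_X$. Then $X\subseteq Q_j\subseteq r_jX$ and $r_j\le2\rho$. For $j<\ell$, apply (6.2) to a point $v$ with $\|v^{(j+1)}\|_X=r_{j+1}$. This shows that $Q_j$ contains a translate of $r_{j+1}X$. We obtain (6.1) and the ordering of the $r_j$.

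Finally, suppose $O$ is a polytope. Each vertex of $O\cap W_j=\Pi_jO$ equals $\Pi_jv$ for a vertex $v$ of $O$, and (6.2) forces $v\in W_j$. Each vertex of $Q_j$ is nonzero and is the image of a vertex of $O\cap W_j$. It thus comes from a vertex of $O$ in $W_j\setminus W_{j-1}$. These sets are disjoint for different $j$. ∎

### 6.2 Proof of Theorem 4

There are $M=\lfloor e^{m/64}\rfloor$ unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^m$ with $|\langle\theta_i,\theta_j\rangle|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, a pair of random normalized sign vectors violates this with probability at most $2e^{-m/32}$, and a union bound applies. For $S\subseteq[M]$, define

$$X_S=\operatorname{conv}\big(\{\pm\theta_i:i\in S\}\cup\tfrac14B_1^m\big).$$

Its support function at $\theta_i$ equals $1$ if $i\in S$, and is at most $1/4$ otherwise.

In each part we choose $m$ and prove that $\rho\ge\frac14\,2^{d/(2m)}$. This is trivial if $m>d$, so we assume $m\le d$.

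**Part 1.** Choose $m=O(\log(N/d))$ with $M\ge8mN/d$, and apply Claim 6.1 to $X_{[M]}$.

Suppose $r_j<2r_{j+1}$. By (6.1), for each $i$ some vertex $w$ of $Q_j$ satisfies $|\langle w,\theta_i\rangle|>r_j/2$. Write $w/r_j$ as a convex combination of the points defining $X_{[M]}$, and let $\beta_i$ be the total weight on $\pm\theta_i$. Then $\frac12<\beta_i+\frac14(1-\beta_i)$, so $\beta_i>\frac13$. One vertex can therefore serve at most two indices $i$, and $Q_j$ has at least $M/2$ vertices.

By the vertex count in Claim 6.1, this happens for at most $2N/M\le d/(4m)\le\ell/2$ indices $j$. For all the others, $r_j\ge2r_{j+1}$. Hence $2\rho\ge2^{\ell/2}$, which gives the desired bound.

**Part 2.** Choose $m=O(\log D)$ with $M\ge4Dm$. Let $h$ be the support function of $\frac12(L-L)$, which is a norm on $\mathbb R^D$. Call $S\subseteq[M]$ *realizable* if some matrix $\Lambda_S\in\mathbb R^{D\times m}$ satisfies

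$$1\le h(\Lambda_S\theta_i)\le2\quad(i\in S),\qquad h(\Lambda_S\theta_i)\le\tfrac12\quad(i\notin S).$$

In the seminorm $\Lambda\mapsto\max_ih(\Lambda\theta_i)$, these matrices lie in a ball of radius $2$ and are pairwise at least $1/2$ apart. By the usual volume comparison, there are at most $9^{Dm}<2^M$ of them. So some set $S$ is not realizable.

Apply Claim 6.1 to $X_S$. Each $Q_j$ is an affine image of $L$, so the support function of $(Q_j-Q_j)/(2r_{j+1})$ has the form $\theta\mapsto h(\Lambda\theta)$. If $r_j\le2r_{j+1}$, then (6.1) shows that $\Lambda$ realizes $S$. Thus $r_j>2r_{j+1}$ for all $j$, and $2\rho\ge2^\ell$. ∎

### 6.3 Homothetic pairs (Proof of Theorem 5)

Suppose such an algorithm has factor $\rho$. Let $\mathcal W$ be the set of pairs of convex bodies that are limits of affine images of its output pairs. In each $(I,O)\in\mathcal W$, both bodies have at most $N$ vertices, and $I$ is a translate of $\alpha O$ for some $\alpha\in[1/\rho,1]$.

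Normalizing $O$ by John's theorem and applying Blaschke's theorem, we see that the least value of $\alpha$ is attained. Among the pairs attaining it, choose one for which $J=PI$ has the most vertices, where $P=P_{d-1}$. Translate so that $0\in\operatorname{int}I$.

Take output pairs that converge to $(I,O)$, each in its own affine coordinates. Feed the point $ne_d$ to the $n$th stream, and then divide the last coordinate by $n$. By the invariants and the factor $\rho$, the resulting bodies are uniformly bounded and have volumes bounded away from zero. A subsequence therefore converges to a pair $(I',O')\in\mathcal W$ with

$$I'\subseteq\operatorname{conv}(J\cup\{e_d\}),\qquad O'\supseteq PO.$$

Let $\alpha'\ge\alpha$ be its homothety ratio. We have $PI'\subseteq J$, while

$$\operatorname{vol}(PI')=(\alpha')^{d-1}\operatorname{vol}(PO')\ge\alpha^{d-1}\operatorname{vol}(PO)=\operatorname{vol}J.$$

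Hence $\alpha'=\alpha$ and $PI'=J$. By Claim 3.3, $I'$ is the convex hull of $J$ and a nonempty finite set of points $w$ with $w_d>0$ and $Pw\in\operatorname{relint}J$.

Since $d-1\ge2$, there is a nonzero $g\in U_{d-1}$ such that none of the rays $Pw+\mathbb R_+g$ meets a vertex of $J$. Consider the projections $P^\lambda x=Px+\lambda x_dg$. Let $\lambda_0$ be the largest $\lambda$ for which all the points $P^\lambda w$ lie in $J$.

No point $P^{\lambda_0}w$ is a vertex of $J$. So, for $\lambda$ slightly larger than $\lambda_0$, every vertex of $J$ remains a vertex of $P^\lambda I'$. This polytope strictly contains $J$, so it has an additional vertex. But $P^\lambda$ is a shear followed by $P$, and $\mathcal W$ is affine-invariant. This contradicts the choice of $(I,O)$. ∎

## 7 Details for Corollary 2

The positive entries follow from Theorem 1. The simplex is tapered, and the cross-polytope, which has $2d$ vertices and $2^d$ facets, is creased. The negative entries follow from the next two claims.

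**Claim 7.1.** *A tapered body is neither smooth nor centrally symmetric.*

*Proof.* In the position of Claim 3.2, we have $0\in A\subseteq\Delta$, so $A$ has several supporting hyperplanes at $0$. If $A$ were centrally symmetric, it would contain a reflected copy of $F=A\cap U_{d-1}$ in a different parallel hyperplane. But every such section of $\operatorname{conv}(F\cup\{e_d\})$ has smaller volume than $F$. ∎

**Claim 7.2.** *A creased body is not smooth and has at least $2d$ extreme points. If it is a polytope, it has at least $2^d$ facets. If $d\ge3$, it is not a zonoid.*

*Proof.* Let $B$ satisfy (3.1).

**Smoothness.** We have $\|e_1+\lambda e_2\|_B\ge\|e_1\|_B+\delta|\lambda|$, so the gauge is not differentiable at $e_1$.

**Extreme points.** Let $u$ be an extreme point of $B\cap U_k$, where $k\ge1$. Suppose $u=(x+x')/2$ with $x,x'\in B$. Then

$$1=\|u\|_B\le\tfrac12\big(\|P_kx\|_B+\|P_kx'\|_B\big)\le1-\delta\|x-P_kx\|_1.$$

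Hence $x,x'\in U_k$, and so $u$ is extreme in $B$. For each $k$, the section $B\cap U_k$ has an extreme point with positive $k$th coordinate and one with negative $k$th coordinate. These $2d$ points are distinct.

**Facets.** Write $\|x\|_B=\max_y\langle y,x\rangle$, with one vector $y$ per facet. Given $\sigma\in\{\pm1\}^d$, choose $y$ to maximize $(\sigma_1y_1,\dots,\sigma_dy_d)$ lexicographically. Let $x=\sum_j\sigma_j\varepsilon^je_j$. For small $\varepsilon>0$, we have $\|P_kx\|_B=\langle y,P_kx\rangle$ for all $k$. Applying (3.1) to $P_kx$ with index $k-1$ gives $\sigma_ky_k\ge\delta$. So every open orthant contains a facet normal.

**Zonoids.** A zonoid has support function $h(y)=\langle c,y\rangle+\int|\langle x,y\rangle|\,d\mu(x)$ for a finite measure $\mu$ on the sphere [Sch14]. Suppose $B$ is one. Since $B$ is full-dimensional, some $x^*$ in the support of $\mu$ has $x^*_d\ne0$. Since $d\ge3$, there is a nonzero $y$ orthogonal to both $x^*$ and $e_d$.

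Put $\lambda=\delta h(y)>0$. For $x\in B$, (3.1) gives

$$\langle y\pm\lambda e_d,x\rangle\le h(y)\big(\|P_{d-1}x\|_B+\delta|x_d|\big)\le h(y).$$

Therefore

$$0\ge h(y+\lambda e_d)+h(y-\lambda e_d)-2h(y)=2\int\max\{\lambda|x_d|-|\langle x,y\rangle|,\,0\}\,d\mu(x).$$

The integrand is positive near $x^*$, which is a contradiction. ∎
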